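# Sample Complexity of Learning a Decoding Metric under the Mismatch Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decoding metric learned from samples of an unknown discrete memoryless channel can be judged by its LM rate, but well-designed codebooks may exceed that rate. We judge it by its mismatch capacity instead. The codebook may be designed with full knowledge of the channel and the learned metric, using any letters in the support of the training distribution. Consider $A$ inputs, $B$ outputs, failure probability $1/4$ and sufficiently small $\epsilon$. We show that coming within $\epsilon$ of the mutual information requires $c\min\{A,e^{cB}\}B/\epsilon$ samples, where $c>0$ is an absolute constant. The sample complexity is therefore $\Theta(AB/\epsilon)$ when $A\le e^{cB}$. An exponential cutoff is unavoidable, since a randomized algorithm succeeds with $(O(1)/\epsilon)^{B+3}$ samples for every $A$. Thus, at fixed small $\epsilon$, the worst case over all input alphabets is $e^{\Theta(B)}$. A sample size independent of $A$ suffices even when the codewords must have the composition of the training distribution, whereas the LM rate requires $\Omega(A)$ samples already for $B=2$. The lower bound rests on a new converse for the mismatch capacity.

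## I. Introduction

A receiver that does not know its channel can choose its decoding metric from training data. Liu, Zhang and Poor [1] formulated this choice as a probably approximately correct (PAC) learning problem for a discrete memoryless channel (DMC) with $A$ inputs and $B$ outputs. With $O((AB/\epsilon)^2\ln(AB/\delta))$ samples, their virtual sample algorithm finds, with probability $1-\delta$, a metric whose LM rate is within $\epsilon$ of the mutual information. Known results on estimation in relative entropy reduce this to $O(AB/\epsilon)$ at fixed $\delta$. Mourtada [3] gives the optimal high-probability bounds for that estimation problem.

It is pointed out in [1] that the LM rate is only a tool, since the same decoder may support higher rates. Product codes [4], multi-user codes [5] and superposition codes [6], [7] can all exceed it. This happens even for binary inputs [8]. A lower bound for the LM rate would therefore leave open whether better coding can replace training.

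In this paper, we study that question. For input alphabets up to a size exponential in $B$, no coding scheme saves more than a constant factor in training, even if its designer knows the channel. For sufficiently large input alphabets the saving is unbounded, because the sample complexity stops growing with $A$.

The closest converses are the single-letter bounds on the mismatch capacity in [9] and [10], which concern a given channel and metric. We share their idea of coupling the channel to an auxiliary one. Our auxiliary channel adapts to the code and acts at many scales, which lets us handle every metric a learner might return. Other learning problems for channel codes are studied in [11] and [12]. Metrics chosen without channel knowledge appear in [13] and [14], where the decoder uses several metrics. Our decoder uses one. We know of no earlier work on the sample complexity of metric learning with the mismatch capacity as the criterion.

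Section II states the problem and Section III the results. Section IV gives an example, Section V outlines the proofs, and Section VI concludes. Complete proofs are in the appendices.

### A. Notation

The alphabets $\mathcal X$ and $\mathcal Y$ have sizes $A,B\ge2$. For a probability mass function (PMF) $p$ on $\mathcal X$ and a transition function $w$, we write $pw$ for the output PMF, $p\times w$ for the joint PMF and $I(p,w)$ for the mutual information. Information is in nats, and $H_{\rm b}$ is the binary entropy.

Let $\psi(u)=\ln\cosh u$, and let $\Psi(u)=\sum_j\psi(u_j)$ for vectors. The function $\psi$ is even and convex, and
$$2\psi(u)\le\psi(2u),\qquad \psi(\lambda u)\le\lambda^2\psi(u)\ \ (\lambda\ge1),\qquad |u|\le\psi(u)+\ln2. \tag{1}$$
The middle inequality follows from the concavity of $\tanh$ on $[0,\infty)$. The convex conjugate of $\psi$ satisfies
$$v^2/2\le\psi^*(v)=\ln2-H_{\rm b}\big(\tfrac{1+v}2\big)\le v^2,\qquad |v|\le1. \tag{2}$$

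### B. Communication Model

A decoding metric is a function $k:\mathcal X\times\mathcal Y\to[0,\infty)$. On receiving $(y_1,\dots,y_T)$, the decoder selects the codeword maximizing $\prod_tk(x_t,y_t)$. We call the logarithm of this product the score. Ties count as errors. Breaking them uniformly would change the error probability by at most a factor of two.

The *mismatch capacity* $C(p,w,k)$ is the supremum of the rates at which codebooks over the support of $p$ can have vanishing average error probability as $T\to\infty$. We define $C_{\rm cc}(p,w,k)$ in the same way, using only constant-composition codebooks whose compositions converge to $p$.

The LM rate $I_{\rm LM}(p,w,k)$ is the minimum of $I(p,\tilde w)$ over all $\tilde w$ with $p\tilde w=pw$ and $E_{p\times\tilde w}\ln k\ge E_{p\times w}\ln k$. It is known [2] that $I_{\rm LM}\le C_{\rm cc}\le C$. Moreover, for positive $k$ and every $a:\mathcal X\to\mathbb R$,
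$$I_{\rm LM}(p,w,k)\ge E_{p\times w}\ln\frac{k(X,Y)e^{a(X)}}{\sum_xp(x)k(x,Y)e^{a(x)}}. \tag{3}$$

## II. Problem Formulation

A learning algorithm knows the alphabets, but not $p$ or $w$. It receives a training set $S$ of $n$ independent pairs from $p\times w$ and returns a metric $K$. It may be randomized.

**Definition 1.** The sample complexity $\nu(A,B,\epsilon,\delta)$ is the least $n$ for which some learning algorithm satisfies
$$\Pr[C(p,w,K)\ge I(p,w)-\epsilon]\ge1-\delta\quad\text{for all }p,w. \tag{4}$$

*Connection With the LM Criterion.* In (4), the codebook and its rate may depend on $p$, $w$ and $K$. A lower bound on $\nu$ therefore applies to the LM criterion of [1]. It also applies to learners that must choose the rate, or the whole codebook over the support of $p$, from the data. An upper bound on $\nu$ describes what an informed code designer can achieve with a receiver whose metric has already been fixed.

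For a baseline, let $K$ be the add-one estimate of $p\times w$. Taking $a=-\ln p$ on the support of $p$ in (3) gives
$$I(p,w)-I_{\rm LM}(p,w,K)\le D(p\times w\|K).$$
The add-one estimate of a PMF on $N$ points from $n$ samples has expected divergence at most $N/n$; see [3, (5)]. Markov's inequality yields
$$\nu(A,B,\epsilon,\delta)\le\lceil AB/(\epsilon\delta)\rceil. \tag{5}$$

## III. Theoretical Results

The hard channels use paired perturbations of the uniform distribution, as in [15]. Fix a positive integer $d\le B/2$. Label $2d$ of the outputs by $(j,z)\in\{1,\dots,d\}\times\{\pm1\}$, and give the others probability zero. For $\sigma:\mathcal X\to\{\pm1\}^d$ and $0<\eta<1$, define
$$w_\sigma(j,z|x)=\frac{1+\eta z\sigma_j(x)}{2d}. \tag{6}$$

**Theorem 1.** *Let $p$ be uniform, let the entries of $\sigma$ be independent uniform signs, and let $\eta\le1/200$. If any learning algorithm returns $K$ from $n$ samples of $p\times w_\sigma$, then*
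$$E[C(p,w_\sigma,K)]\le5000\,\eta^2\left(\frac{\ln A}{d}+\frac{n\eta^2}{Ad}\right). \tag{7}$$

The expected mutual information of these channels is of order $\eta^2$. The second term in (7) accounts for training. The first accounts for everything the code designer can gain from chance agreement between the metric and the channel. When both fractions are small, every codebook loses almost all of the mutual information.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for $A,B\ge2$, $0<\epsilon\le c$ and $0<\delta\le1/4$,*
$$\nu(A,B,\epsilon,\delta)\ge c\min\{A,e^{cB}\}\,B/\epsilon.$$

The cutoff $e^{cB}$ reflects a real effect. The following algorithm uses virtual samples for frequent letters and guesses for the rest. The code designer then uses only the letters for which the metric happens to be accurate.

**Definition 2.** Let $\mathcal N_m$ be the set of PMFs on $\mathcal Y$ whose values are positive multiples of $1/(m+B)$. The *$(m,n_0)$-random completion algorithm* treats each letter $x$ as follows.

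1. If $x$ occurs at least $n_0$ times, it sets $K(x,y)=(m\hat w(y|x)+1)/(m+B)$. Here $\hat w(\cdot|x)$ is the empirical PMF of the first $n_0$ outputs for $x$.
2. Otherwise, it draws $K(x,\cdot)$ uniformly from $\mathcal N_m$, independently for different letters.

**Theorem 3.** *There is an absolute constant $c_1$ such that, for $0<\epsilon\le1$, $0<\delta<1$ and every $A$, the random completion algorithm with suitable parameters satisfies (4) whenever*
$$n\ge(c_1/\epsilon)^{B+3}\ln^2(2/\delta).$$

Combining Theorems 2 and 3 with (5), we obtain for $\epsilon\le c$
$$c\min\{A,e^{cB}\}\frac B\epsilon\ \le\ \nu(A,B,\epsilon,\tfrac14)\ \le\ 5\min\left\{\frac{AB}\epsilon,\Big(\frac{c_1}\epsilon\Big)^{B+3}\right\}. \tag{8}$$
Hence $\nu=\Theta(AB/\epsilon)$ for $A\le e^{cB}$. For each fixed $\epsilon\le c$, we also get $\sup_A\nu=e^{\Theta(B)}$.

The codebooks behind Theorem 3 may discard most input letters. Independence of $A$ does not require this.

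**Theorem 4.** *There is an absolute constant $c_2$ with the following property. For $0<\epsilon\le1$, $0<\delta<1$, every $A$ and $n\ge(B/(\epsilon\delta))^{c_2B}$, some randomized learning algorithm satisfies*
$$\Pr[C_{\rm cc}(p,w,K)\ge I(p,w)-\epsilon]\ge1-\delta\quad\text{for all }p,w.$$

## IV. An Example With Binary Outputs

Theorem 4 has no analogue for the LM rate. Take $B=2$, $d=1$ and $\eta=1/2$ in (6), with $p$ and $\sigma$ uniform. As $A\to\infty$, $I(p,w_\sigma)$ converges in probability to $\ln2-H_{\rm b}(1/4)\approx0.13$. We claim that every learning algorithm has
$$E[I_{\rm LM}(p,w_\sigma,K)]\le(n+2\sqrt A)/A. \tag{9}$$

If $K$ has a zero, the metric constraint in the LM rate is vacuous and the rate is zero. Otherwise write $\ln K(x,z)=a(x)+zb(x)$, and order the letters by decreasing $b$. Let $s_j$ be the sum of the first $j$ signs $\sigma(x)$, and let $\Sigma=\max_j|s_j|$. Given $S$ and $K$, the signs of unseen letters are independent and uniform. Doob's inequality gives $E[\Sigma\mid S,K]\le n+2\sqrt A$.

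It remains to show $I_{\rm LM}\le\Sigma/A$. If $3\Sigma>A$, this follows from $I(p,w_\sigma)\le1/4$. Otherwise, let $\tilde\sigma$ equal $1$ on the first $\Sigma$ letters, $-1$ on the last $\Sigma-s_A$ letters, and $0$ elsewhere. Its partial sums dominate those of $\sigma$, and the totals agree. Summation by parts gives $\sum_xb(x)\tilde\sigma(x)\ge\sum_xb(x)\sigma(x)$. The channel $w_{\tilde\sigma}$ given by (6) is therefore feasible in the definition of the LM rate. By (2), its mutual information is at most $3\Sigma/(4A)$. This proves (9).

Thus, with $o(A)$ samples, the LM rate of every learner tends to zero in probability. By Theorem 4, a bounded number of samples supports nearly $0.13$ nats with codebooks of the same composition.

## V. Proof Sketch of the Theorems

The proof of Theorem 1 uses four lemmas. Fix a metric $k$. Call $x$ *admissible* if $k(x,(j,z))>0$ for all $j,z$, and in that case write
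$$\ln k(x,(j,z))=a_j(x)+zb_j(x).$$
Set $b(x)=0$ for the other letters.

Let $X$ be a random letter, and let $U_{-L},\dots,U_L$ be random variables, each a function of the next. Let $X^{(i)}$ be drawn from the law of $X$ given $U_i$, using fresh randomness. Define
$$V_i=2^i\big(b(X)-E[b(X)|U_i]\big),\qquad P_i=E\,\Psi\big(2^i(b(X)-b(X^{(i)}))\big). \tag{10}$$

**Lemma 1.** *Fix $k$ and $\gamma>0$, and let $\beta=\eta/(1-\eta)$. For all sufficiently large $L$ and every $\sigma$, there are finitely valued $X,U_{-L},\dots,U_L$ as above such that*
$$d\,C(p,w_\sigma,k)\le\gamma+\sum_{i=-L}^L\Big(\beta E\langle V_i,\sigma(X)\rangle-\frac{P_i}{16}\Big). \tag{11}$$

To prove this converse, we reveal the message gradually through artificial outputs, in the spirit of stochastic localization [16]. The outputs of each round are exactly uniform, yet they favor the revealed codeword. They can be planted in the noise that affects another codeword, so reliability limits how much they reveal. All scales $2^i$ are needed because the entries of a learned metric can have very different magnitudes.

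The next lemma bounds the correlations in (11) when $\sigma(X)$ is replaced by pure noise. It charges $\ln A$ only once, however many scales there are.

**Lemma 2.** *Let $b:\mathcal X\to\mathbb R^d$. Let $X,X^{(-L)},\dots,X^{(L)}$ be any random letters with a common law, and define $P_i$ as in (10). Let $\xi$ be uniform on $\{\pm1\}^d$ and independent of $X$, though not necessarily of the $X^{(i)}$. Then, for $\lambda\ge1$,*
$$\sum_i2^iE\langle b(X)-b(X^{(i)}),\xi\rangle\le6\lambda\sum_iP_i+\frac{14\ln A}\lambda.$$

The proof draws on chaining with mutual information [17] and with rate-distortion functions of self-couplings [18]. The function $\Psi$ plays a role like that of the truncated distances used for Bernoulli processes [19].

The last two lemmas justify replacing $\sigma(X)$ by noise. The first is a version of Marton's weak transportation inequality [20], which we prove directly.

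**Lemma 3.** *Let $X$ be a random letter and $\zeta$ a random element of $\{\pm1\}^d$. From $(X,\zeta)$ and fresh randomness one can generate $\xi$, uniform on $\{\pm1\}^d$ and independent of $X$, such that $\omega=\zeta-E[\xi|X,\zeta]$ satisfies*
$$\|\omega\|_\infty\le1,\qquad E\|\omega\|_2^2\le8\big(d\ln2-H(\zeta|X)\big).$$

**Lemma 4.** *In the setting of Theorem 1, every random letter $X$, however it depends on $(\sigma,S)$, satisfies*
$$d\ln2-H(\sigma(X)|X,S)\le2\ln A+3n\eta^2/A.$$

Theorem 2 follows from Theorem 1 with $\eta^2=16\epsilon$. For Theorem 3, the minimax formula for capacity shows that the accurately described letters need only meet $|\mathcal N_m|$ fixed sets. Each set contains either a frequent letter or enough letters for one guess to succeed.

For Theorem 4, we give each rare letter a random log-metric. This equals its quantized log-likelihood plus a shift that is nearly independent of the output. A superposition code uses the shifts as cloud symbols, so they cancel within each cloud.

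## VI. Conclusion

At failure probability $1/4$ and small $\epsilon$, the guarantee of [1] can be improved to order $AB/\epsilon$. For $A\le e^{cB}$ it can be improved no further, whatever codebook is used. For very large input alphabets, an informed code designer removes the dependence on $A$, which the LM criterion cannot do.

We have not optimized the constants or the dependence on $\delta$. The dependence of $\sup_A\nu$ on $\epsilon$ remains open within the bounds (8). We also do not know whether the sample size $e^{O(B\ln B)}$ in Theorem 4, at fixed $\epsilon$ and $\delta$, can be reduced to $e^{O(B)}$.

## Appendix A. Proofs of the Lemmas in Section V

### A. Proof of Lemma 1

If $C(p,w_\sigma,k)=0$, take $X$ constant. Otherwise, take codes whose rates tend to $C(p,w_\sigma,k)$ and whose error probabilities vanish. A codeword containing an inadmissible letter has error probability at least $(1-\eta)/(2d)$. Such codewords form a vanishing fraction, and we delete them. All scores are now $O(T)$ in absolute value. Let $M$ be a uniform message with codeword $(X_1,\dots,X_T)$.

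*Artificial outputs.* Let $O_{-L}$ be constant. For $i=-L,\dots,L$, generate pairs $(J_t,Z_t)$ successively for $t=1,\dots,T$, as follows. Let $\Pi_t$ consist of $O_i$ and the earlier pairs of this round. By the intermediate value theorem, there is a vector $c_t$, a function of $\Pi_t$, with
$$E\big[\tanh\big(2^i(b_j(X_t)-c_{t,j})\big)\,\big|\,\Pi_t\big]=0\quad\text{for all }j.$$
Draw $J_t$ uniformly with fresh randomness, and put $v_t=2^i(b_{J_t}(X_t)-c_{t,J_t})$. Let $Z_t=z$ with probability $e^{zv_t}/(2\cosh v_t)$. At the end of the round, set $O_{i+1}=(O_i,\mathbf J,\mathbf Z)$.

Let $\tau$ be an independent uniform time index. Put $X=X_\tau$ and $U_i=(\tau,O_i)$, and use (10) for $-L\le i\le L+1$.

By the choice of $c_t$, the pair $(J_t,Z_t)$ is uniform given $\Pi_t$. Hence $(\mathbf J,\mathbf Z)$ is uniform and independent of $O_i$, and $E[Z_tc_{t,J_t}]=0$. Write $G_i=\sum_tE[Z_tb_{J_t}(X_t)]$. The chain rule gives
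$$I(M;O_{i+1}|O_i)=\sum_tE[Z_tv_t-\psi(v_t)]=2^iG_i-\frac1d\sum_tE\,\Psi\big(2^i(b(X_t)-c_t)\big).$$
Each $c_t$ is a function of $O_{i+1}$. Convexity and (1) give $\psi(2(u-u'))\le8\psi(u)+8\psi(u')$. Applying this to two conditionally independent copies of $X$ given $U_{i+1}$, we obtain
$$I(M;O_{i+1}|O_i)\le2^iG_i-\frac{TP_{i+1}}{16d}. \tag{12}$$

*Use of reliability.* Draw $M'$ from the law of $M$ given $O_i$, with fresh randomness, and let $\mathbf X'$ be its codeword. Then $M'$ is uniform and independent of $(\mathbf J,\mathbf Z)$. Also, $\mathbf J$ is independent of $(M,M')$.

Replace each $Z_t$, independently with probability $\eta$, by $\sigma_{J_t}(X'_t)$. The resulting sequence has exactly the law of the output of $w_\sigma$ for the message $M'$. On this sequence, the score of $M$ can exceed that of $M'$ only when a decoding error occurs. The expected difference of the scores is therefore at most $o(T)$.

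The terms $a_j$ cancel in expectation, and $E[Z_tb_{J_t}(X'_t)]=0$. Thus
$$(1-\eta)G_i-\frac\eta d\sum_tE\langle b(X'_t)-b(X_t),\sigma(X'_t)\rangle\le o(T).$$
Since $M$ and $M'$ are independent and identically distributed given $O_i$, the sum equals $2^{-i}TE\langle V_i,\sigma(X)\rangle$. Substitute into (12) and sum over $i$. For fixed $L$,
$$\frac dTI(M;O_{L+1})\le\sum_{i=-L}^L\Big(\beta E\langle V_i,\sigma(X)\rangle-\frac{P_{i+1}}{16}\Big)+o(1). \tag{13}$$

*Remaining uncertainty.* Among codewords with the same sequence $\mathbf b=(b(X_t))_t$, score differences depend on the channel output only through its indices $j$. These indices are independent of the message. Fano's inequality therefore gives $H(M|\mathbf b)=o(T)$, and so
$$\frac1TH(M|O_{L+1})\le H(b(X)|U_{L+1})+o(1). \tag{14}$$

Let $\pi=\Pr[b(X)\ne b(X^{(L+1)})]$. Let $g>0$ be a lower bound on the $\ell_\infty$ distance between distinct values of $b$. Then $P_{L+1}\ge\pi\psi(2^{L+1}g)$, while Fano's inequality gives $H(b(X)|U_{L+1})\le H_{\rm b}(\pi)+\pi\ln A$. Since $H_{\rm b}(\pi)+\pi s\le\ln(1+e^s)\le e^s$,
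$$dH(b(X)|U_{L+1})-\frac{P_{L+1}}{16}\le dA\exp\Big(-\frac{\psi(2^{L+1}g)}{16d}\Big).$$
Both this bound and $P_{-L}$ tend to zero as $L\to\infty$, uniformly over codes and $\sigma$. Add $d$ times (14) to (13). Taking $L$ large and then $T$ large proves (11). ∎

### B. Proof of Lemma 2

It suffices to treat $\lambda=1$. The general case follows by applying that case to $\lambda b$ and using (1).

Let $\pi$ be the common law, and write $\Psi_i(x,x')=\Psi(2^i(b(x)-b(x')))$. For every integer $i$, define
$$F_i=\min\{I(X;G)+E\Psi_i(X,G)\},$$
$$\Gamma_i=\sup\big\{2^iE\langle b(X)-b(X'),\xi\rangle-6E\Psi_i(X,X')-2I(X;\xi)\big\}.$$
The optimizations are over all joint laws under which $X,X',G$ each have law $\pi$ and $\xi$ is uniform. We have $0\le F_i\le F_{i+1}\le\ln A$. By (1), $\Gamma_i\le d\ln2$. Put $f_i=F_{i+1}-F_i$. We claim that
$$\Gamma_i\le7f_i+\Gamma_{i+1}/2. \tag{15}$$

Fix $(X,X',\xi)$, and put $P=E\Psi_i(X,X')$. Draw $G$ from $X'$ with fresh randomness, using a coupling that attains $F_{i+1}$. Put $\rho=E\Psi_{i+1}(X',G)$. Since $\Psi_i\le\Psi_{i+1}/2$, we have $F_i\le F_{i+1}-\rho/2$, that is, $\rho\le2f_i$.

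Convexity and (1) give $E\Psi_i(X,G)\le2P+\rho/2$. By data processing and the definition of $F_i$,
$$I(G;\xi|X)\le I(G;X')-I(G;X)\le(F_{i+1}-\rho)-(F_i-2P-\rho/2)=f_i+2P-\rho/2. \tag{16}$$

For fixed $u$, we have $\ln Ee^{\langle u,\xi\rangle}=\Psi(u)$. The Donsker–Varadhan inequality therefore gives
$$2^iE\langle b(X)-b(G),\xi\rangle\le I(X,G;\xi)+2P+\rho/2.$$
The definition of $\Gamma_{i+1}$ gives
$$2^iE\langle b(G)-b(X'),\xi\rangle\le\Gamma_{i+1}/2+3\rho+I(G;\xi).$$
Add these two inequalities. Using $I(G;\xi)\le I(X,G;\xi)=I(X;\xi)+I(G;\xi|X)$ and (16), we get
$$2^iE\langle b(X)-b(X'),\xi\rangle\le2I(X;\xi)+6P+2f_i+\tfrac52\rho+\Gamma_{i+1}/2.$$
Since $\rho\le2f_i$, this proves (15).

Iteration gives $\Gamma_i\le7\sum_{l\ge0}2^{-l}f_{i+l}$. Hence $\sum_{i=-L}^L\Gamma_i\le14\ln A$. The lemma follows by taking $X'=X^{(i)}$, since $I(X;\xi)=0$. ∎

### C. Proof of Lemma 3

Let $m_j=E[\zeta_j|X,\zeta_{<j}]$. Given $(X,\zeta)$, draw independent signs $\xi_j$ with means $(\zeta_j-m_j)/(1+|m_j|)$, which lie in $[-1,1]$. Then $E[\xi_j|X,\zeta_{<j},\xi_{<j}]=0$, so $\xi$ is uniform given $X$. Moreover,
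$$|\omega_j|=\frac{\big||m_j|\zeta_j+m_j\big|}{1+|m_j|}\le\min\{1,2|m_j|\}.$$
By (2) and the chain rule, $\sum_jEm_j^2\le2(d\ln2-H(\zeta|X))$. ∎

### D. Proof of Lemma 4

Let $Q_x$ be the posterior PMF of $\sigma(x)$ given $S$, and put $\iota_x=\ln(2^dQ_x(\sigma(x)))$. We have
$$\Pr[\sigma(x)=v|X=x,S]\le Q_x(v)/\Pr[X=x|S].$$
Together with Jensen's inequality, this gives
$$d\ln2-H(\sigma(X)|X,S)\le H(X|S)+E\iota_X\le\ln A+\ln\sum_xEe^{\iota_x}. \tag{17}$$

Given $S$, the signs $\sigma_j(x)$ are independent. If their means are $\mu_{xj}$, then $E[e^{\iota_x}|S]=\prod_j(1+\mu_{xj}^2)$.

Now condition only on the inputs and the indices $j$ in $S$, which are independent of $\sigma$. Let $N_{xj}$ count the occurrences of $(x,j)$. The variables $\mu_{xj}$ are then independent. Each is the posterior mean of a uniform sign seen $N_{xj}$ times through a binary symmetric channel of capacity $\psi^*(\eta)\le\eta^2$. By (2), its conditional second moment is at most $2N_{xj}\eta^2$.

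The total $N_x=\sum_jN_{xj}$ is binomial with mean $n/A$. Therefore
$$Ee^{\iota_x}\le Ee^{2\eta^2N_x}\le\exp\big((e^{2\eta^2}-1)n/A\big)\le e^{3n\eta^2/A}.$$
Substitution into (17) completes the proof. ∎

## Appendix B. Proofs of the Theorems in Section III

### A. Proof of Theorem 1

By conditioning on its random seed, we may assume that the algorithm is deterministic. There are finitely many training sets, so for a given $\gamma$ one value of $L$ serves in Lemma 1 for all of them. Given $(S,\sigma)$, generate the variables of Lemma 1, and append $(S,\sigma)$ to every $U_i$. Averaging (11) gives
$$d\,E[C(p,w_\sigma,K)]\le\gamma+\sum_i\Big(\beta E\langle V_i,\sigma(X)\rangle-\frac{P_i}{16}\Big). \tag{18}$$

Conditionally on $S$, apply Lemma 3 with $\zeta=\sigma(X)$. Since $\xi$ uses fresh randomness,
$$E\langle V_i,\sigma(X)\rangle=E\langle V_i,\xi\rangle+E\langle V_i,\omega\rangle.$$

*The noise term.* Given $U_i$, the letter $X^{(i)}$ is independent of $(X,\xi)$. Hence $E\langle V_i,\xi\rangle=2^iE\langle b(X)-b(X^{(i)}),\xi\rangle$. Given $S$, the function $b$ is fixed and the hypotheses of Lemma 2 hold. Since $\beta\le1/199$, we may take $\lambda=1/(192\beta)$. This gives
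$$\beta\sum_iE\langle V_i,\xi\rangle\le\frac1{32}\sum_iP_i+2688\beta^2\ln A. \tag{19}$$

*The residual term.* Now set $U_{L+1}=(U_L,X)$, which determines $\omega$. Put $D_l=E[\omega|U_{l+1}]-E[\omega|U_l]$. These martingale differences satisfy $\|D_l\|_\infty\le2$ and $\sum_lE\|D_l\|_2^2\le E\|\omega\|_2^2$. By orthogonality,
$$E\langle V_i,\omega\rangle=\sum_{l=i}^L2^iE\langle b(X),D_l\rangle=\sum_{l=i}^L2^{i-l}E\langle V_l,D_l\rangle.$$
Thus $\sum_iE\langle V_i,\omega\rangle\le2\sum_lE|\langle V_l,D_l\rangle|$.

For $|v|\le2$ we have $|64\beta v|\le1$. Young's inequality and (2) then give
$$2\beta|uv|\le\psi(u)/32+128\beta^2v^2.$$
Also $E\Psi(V_l)\le P_l$ by Jensen's inequality. With Lemmas 3 and 4, we obtain
$$\beta\sum_iE\langle V_i,\omega\rangle\le\frac1{32}\sum_iP_i+1024\beta^2\Big(2\ln A+\frac{3n\eta^2}A\Big). \tag{20}$$

Substituting (19) and (20) into (18) cancels the terms $P_i$. Letting $\gamma\to0$ leaves
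$$d\,E[C(p,w_\sigma,K)]\le\beta^2\big(4736\ln A+3072\,n\eta^2/A\big).$$
Since $\beta^2\le1.02\eta^2$, this proves (7). ∎

### B. Proof of Theorem 2

Let $\kappa=10^{-6}$, assume $\epsilon\le\kappa$, and put $\eta^2=16\epsilon$ and $d=\lfloor B/2\rfloor$. Then $\eta\le1/200$.

First suppose $e^{\kappa d}\ge2$. Let $p$ be uniform on $A'=\min\{A,\lfloor e^{\kappa d}\rfloor\}$ letters, and use the random channel (6) on these letters. Pinsker's inequality gives
$$I(p,w_\sigma)\ge\frac{\eta^2}{2d}\sum_j\operatorname{Var}_{X\sim p}\sigma_j(X).$$
The variances are independent, lie in $[0,1]$ and have mean $1-1/A'\ge1/2$. By Hoeffding's inequality, $I(p,w_\sigma)\ge\eta^2/8=2\epsilon$ except with probability at most $e^{-d/8}$.

If $n\le\kappa A'd/\eta^2$, Theorem 1 applied to the $A'$ letters gives $E[C(p,w_\sigma,K)]\le0.16\epsilon$. By Markov's inequality, the success probability averaged over $\sigma$ is at most $0.16+e^{-d/8}<3/4$. Hence $\nu>\kappa A'd/(16\epsilon)$. This is the desired bound, because $d\ge B/3$ and $A'\ge\frac12\min\{A,e^{\kappa B/3}\}$.

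If $e^{\kappa d}<2$, then $B$ is bounded by an absolute constant, and it suffices to show $\nu=\Omega(1/\epsilon)$. Use (6) with two equiprobable letters, $d=1$ and $\sigma=\pm(1,-1)$. Both channels have mutual information at least $8\epsilon$.

In Lemma 1, each $E\langle V_i,\sigma(X)\rangle$ is now a nonnegative multiple of $(b(1)-b(2))\sigma(1)$. The mismatch capacity is therefore zero unless this product is positive. A successful learner thus identifies the channel with probability at least $3/4$. The two laws of $S$ must then have total variation distance at least $1/2$. Their divergence is $n\eta\ln\frac{1+\eta}{1-\eta}\le3n\eta^2$. Pinsker's inequality gives $n\ge1/(96\epsilon)$. ∎

### C. Proof of Theorem 3

Put $\gamma=\epsilon/3$ and $I=I(p,w)$. We may assume $I>\epsilon$. Define
$$m=\lceil B/\gamma\rceil,\qquad N=|\mathcal N_m|=\binom{m+B-1}{B-1},\qquad\Lambda=\ln\frac{2NB}\delta,\qquad n_0=\lceil m^2\Lambda\rceil.$$

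Every PMF $v$ on $\mathcal Y$ satisfies $v\le e^\gamma r$ for some $r\in\mathcal N_m$. To find $r$, increase the integers $\lfloor mv(y)\rfloor+1$ until they sum to $m+B$, and normalize.

Call $x$ *good* if $w(\cdot|x)\le e^\gamma K(x,\cdot)$. Given the training inputs, these events are independent for different letters. A guessed row is good with probability at least $1/N$. An estimated row is good whenever $w(\cdot|x)\le\hat w(\cdot|x)+1/m$. By Hoeffding's inequality, this fails with probability at most $Be^{-2n_0/m^2}\le\delta/(2N)$. In particular, every letter is good with conditional probability at least $1/N$.

For $r\in\mathcal N_m$, let
$$\mathcal E_r=\{x:p(x)>0,\ D(w(\cdot|x)\|r)\ge I-\gamma\}.$$
These divergences are at most $\ln(m+B)$, and their $p$-average is at least $I$. Hence $p(\mathcal E_r)\ge\mu:=\gamma/\ln(m+B)$.

Suppose $n\ge8n_0N\Lambda/\mu$. There are two cases.

- If $|\mathcal E_r|\ge N\Lambda$, the set has no good letter with probability at most $e^{-\Lambda}\le\delta/N$.
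- Otherwise, it contains a letter of probability at least $\mu/(N\Lambda)$. By the Chernoff bound, that letter occurs fewer than $n_0$ times with probability at most $e^{-n_0}\le\delta/(2N)$. It is therefore good with probability at least $1-\delta/N$.

So, with probability at least $1-\delta$, every $\mathcal E_r$ contains a good letter.

On this event, let $\mathcal G$ be the set of good letters in the support of $p$. If $v\le e^\gamma r$, then $D(w(\cdot|x)\|v)\ge D(w(\cdot|x)\|r)-\gamma$. Consequently,
$$\min_v\max_{x\in\mathcal G}D(w(\cdot|x)\|v)\ge I-2\gamma.$$
The left side is the Shannon capacity of $w$ restricted to $\mathcal G$ [21]. Let $p'$ attain that capacity. The rows of $K$ are positive PMFs, so (3) with $a=0$ gives
$$C(p,w,K)\ge I_{\rm LM}(p',w,K)\ge I(p',w)-\gamma+D(p'w\|p'K)\ge I-\epsilon.$$

Finally, $N\le(22/\epsilon)^{B-1}$. The required sample size is thus
$$O\big((22/\epsilon)^{B-1}\epsilon^{-3}B^5\ln^3(2/\epsilon)\ln^2(2/\delta)\big),$$
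which is at most $(c_1/\epsilon)^{B+3}\ln^2(2/\delta)$ for a suitable absolute $c_1$. ∎

### D. Proof of Theorem 4

*The algorithm.* Put
$$\gamma=\Big(\frac{\epsilon\delta}{10B}\Big)^2,\qquad s=\lceil\gamma^{-1}\ln(B/\gamma)\rceil,\qquad m=\lceil Bs/\gamma\rceil.$$
Split the training set into two parts of size $l=\lfloor n/2\rfloor$. Call $x$ *frequent*, and set $f(x)=1$, if it occurs at least $\sqrt l$ times in the first part. Otherwise call it *rare*, and set $f(x)=0$.

Let $\hat w$ be the empirical channel of the first part. Draw vectors $\Theta_x$ independently and uniformly from $\{1,\dots,m\}^{\mathcal Y}$. Define
$$\phi(x,y)=\begin{cases}\ln(\hat w(y|x)+\gamma/B),&x\text{ frequent},\\ \gamma\Theta_x(y),&x\text{ rare}.\end{cases}$$

From the second part, form the add-one estimate of the law of $(f(X),Y)$, and let $g(y|f)$ be its conditional PMF. The divergence $\Delta$ from the true joint law to this estimate satisfies $E\Delta\le2B/l$. The algorithm returns $K$ with
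$$\ln K(x,y)=\Lambda\ln g(y|f(x))+\phi(x,y),\qquad\Lambda=(1+2\max|\phi|)/\gamma.$$

*The code.* For rare $x$, let
$$\ell_x(y)=\min\{s,\lfloor-\gamma^{-1}\ln w(y|x)\rfloor\},\qquad r(y|x)=e^{-\gamma\ell_x(y)}.$$
For frequent $x$, let $r(y|x)=e^{\phi(x,y)}$. Every row of $r$ sums to at most $e^\gamma+\gamma\le e^{2\gamma}$.

Let $\mathcal E$ be the event that $r\ge w$ everywhere. This inequality always holds for rare letters. There are at most $\sqrt l$ frequent letters, so Hoeffding's inequality gives
$$\Pr[\mathcal E^c]\le B\sqrt l\exp(-2\sqrt l\gamma^2/B^2).$$

Fix the training set and $\Theta$. Let $(X,Y)\sim p\times w$ and $F=f(X)$. Let $U=\Theta_X+\ell_X$ if $X$ is rare, and let $U$ be a special symbol otherwise. Then $U$ is a function of $X$, and $F$ is a function of $U$. The difference $\phi(X,y)-\ln r(y|X)$ equals $\gamma U(y)$ or $0$, so it depends only on $(U,y)$.

Draw $e^{TR_0}$ cloud centers with independent letters from $P_U$. Around each center, draw $e^{TR_1}$ codewords using $P_{X|U}$. Write $\bar g(y)=E[g(y|F)]$ and $\bar r(y|u)=E[r(y|X)|U=u]$. Suppose that
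$$R_0<E\ln\frac{g(Y|F)}{\bar g(Y)}-\gamma,\qquad R_1<E\ln\frac{r(Y|X)}{\bar r(Y|U)}. \tag{21}$$
If either right side is nonpositive, use a single word in that layer instead.

Given the output, the product of the ratios $g/\bar g$ along a wrong cloud has mean one. Markov's inequality, the union bound and the law of large numbers show the following. With probability tending to one, the true cloud exceeds every other cloud by $\gamma T$ in $\sum_t\ln g$. Since $\Lambda\gamma>2\max|\phi|$, every codeword in a wrong cloud then loses.

Within the true cloud, score differences equal the differences of $\sum_t\ln r$. The same argument with $r/\bar r$, conditioned also on the cloud center, shows that the true codeword wins there with probability tending to one.

Each codeword has independent letters with law $p$. There are therefore codebooks in which almost all codewords have both a small error probability and a composition close to $p$. Keeping the most common composition among them costs $o(1)$ in rate. Hence $C_{\rm cc}(p,w,K)$ is at least the sum of the right sides of (21).

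On $\mathcal E$, the log-sum inequality shows that these right sides are at least $I(F;Y)-\Delta-\gamma$ and $I(X;Y|U)-2\gamma$, respectively. By the chain rule,
$$I(p,w)-C_{\rm cc}(p,w,K)\le3\gamma+\Delta+I(U;Y|F)\quad\text{on }\mathcal E. \tag{22}$$

*Information in the shifts.* Fix the training set, and let the sums below run over rare letters. Define
$$Q(u,y)=\sum_xp(x)w(y|x)\mathbf 1\{\Theta_x+\ell_x=u\}.$$
Let $Q^0$ be the product of the uniform PMF on $\{1,\dots,m\}^{\mathcal Y}$ and the measure $\sum_xp(x)w(\cdot|x)$.

Shifting the uniform PMF by $\ell_x$ changes it by at most $2Bs/m\le2\gamma$ in $\ell_1$ distance. Hence $\|E_\Theta Q-Q^0\|_1\le2\gamma$. The array $Q$ has at most $B(m+s)^B$ entries, whose variances sum to at most $\sum_xp(x)^2$. By the Cauchy–Schwarz inequality,
$$E_\Theta\|Q-Q^0\|_1\le2\gamma+\Big(B(m+s)^B\sum_{x\text{ rare}}p(x)^2\Big)^{1/2}. \tag{23}$$

By Chebyshev's inequality, a letter with $p(x)\ge2/\sqrt l$ is rare with probability at most $4/(lp(x))$. Averaging over the training set gives
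$$E\sum_{x\text{ rare}}p(x)^2\le2/\sqrt l+4/l\le6/\sqrt l.$$

Let $t$ be the $P_U$-average of the total variation distance between $P_{Y|U}$ and $P_{Y|F}$. Since $Q^0$ is a product measure with the same $y$-marginal as $Q$, the triangle inequality gives $t\le\|Q-Q^0\|_1$. Two PMFs on $\mathcal Y$ at total variation distance $u$ have entropies differing by at most $u\ln B+H_{\rm b}(u)\le(2+\ln B)\sqrt u$. Hence
$$I(U;Y|F)\le(2+\ln B)\sqrt t.$$

Both $1/\gamma$ and $m+s$ are bounded by fixed powers of $B/(\epsilon\delta)$. For a large enough absolute $c_2$, the assumed sample size therefore gives $\Pr[\mathcal E^c]\le\gamma$ and $E\Delta\le\gamma$. By (23), it also gives $Et\le3\gamma$. The rate loss never exceeds $\ln B$, so (22) yields
$$E\big[(I(p,w)-C_{\rm cc}(p,w,K))_+\big]\le4\gamma+\gamma\ln B+(2+\ln B)\sqrt{3\gamma}\le10B\sqrt\gamma=\epsilon\delta.$$
Markov's inequality completes the proof. ∎
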